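# Threshold harvesting under random observations: a sharp criterion for logistic populations and its failure under adaptive observation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the regime-switching logistic model of Yoshioka, Yaegashi and Tsujimura, a manager may remove a fixed fraction of a nuisance population at random observation times. We ask whether it can be optimal to harvest a small population while leaving a larger one alone. We assume fixed, regime-dependent harvesting costs and a smooth, power-like disutility. For a constant observation intensity, we find a necessary and sufficient condition for threshold harvesting to be optimal for all flow chains, costs and harvest fractions. For constant capacity and disutility $x^m$ with $m\ge1$, the condition is $\delta\ge(m-1)\mu$, where $\delta$ is the discount rate and $\mu$ the growth rate. If this inequality fails, every finite pattern of harvesting and waiting is optimal in some instance. If the manager selects the intensity at each observation, every finite pattern occurs in some instance whatever the discount rate, even for linear disutility.

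## 1. Introduction

### 1.1 Problem background

Yoshioka et al. (2020a), hereafter YYT, modelled the control of algae below a dam. The population grows logistically and is washed out by a Markovian river flow. At each visit the manager may remove a fixed fraction of it, and then selects the Poisson intensity of the next visit. Their computations recommend harvesting mainly at large populations and low flows.

This suggests a convenient rule: in each flow regime, harvest when the population exceeds a threshold. However, a harvest also relieves crowding, so the survivors grow faster. Harvesting now rather than a little later lowers the present damage but leaves a larger population afterwards. We determine when a threshold rule can nevertheless be trusted without knowing the law of the flow.

### 1.2 Mathematical background

Simple optimal policies are known in many models where the size of an intervention can be chosen. Examples are population control with a setup cost (Jaquette, 1974), impulsive harvesting of diffusions (Liu and Zervos, 2024), and control at Poisson times (Wang, 2001; Noba and Yamazaki, 2022). Threshold results also exist for diffusions harvested at a constrained rate (Hening et al., 2019; Ekström et al., 2026).

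For rivers, Yoshioka and Yaegashi (2020) and Yoshioka et al. (2020b) verified threshold policies in solvable one-dimensional sediment models. They treated several regimes and coupled algae dynamics, respectively, by computation.

The closest theorem for a binary action with nonlinear dynamics is due to Dance and Silander (2019). They proved threshold optimality for a deterministic choice between two Möbius maps arising in Kalman filtering. Their costs include all increasing, differentiable, convex functions. Logistic growth and proportional harvesting are also Möbius maps, but here the maps and harvesting costs vary randomly, and convexity turns out to be insufficient.

Our sufficiency proof uses the maximum–minimum argument of Topkis (1978). Applying such arguments to cumulative action counts is the idea behind multimodularity (Hajek, 1985; Altman et al., 2000). We are not aware of earlier versions of the criterion below, its converse, or the results on arbitrary patterns.

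### 1.3 Contributions of this paper

Under the assumptions of Section 2, we prove the following.

- A single deterministic inequality, (C), implies threshold optimality when the observation times are exogenous. It covers both the flexible and inflexible managers of YYT, and the gamma waiting times that they proposed for future work (Propositions 3.1 and 3.2).
- If (C) fails and the harvest fraction is small, suitable chains and costs give harvesting sets with arbitrarily many components (Proposition 3.3). For disutility $x^m$ with $m>1+\delta/\mu$, every finite pattern occurs, for every harvest fraction (Proposition 3.4).
- With YYT's adaptive intensity, every finite pattern occurs whether or not (C) holds (Proposition 3.5). Under (C), thresholds return if the flow is gauged continuously and the intensity can be revised at any time (Proposition 3.6).
- For power disutilities and constant capacity, (C) has a closed form (Proposition 4.1).

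### 1.4 Organization of this paper

Section 2 describes the model, and Section 3 contains the structural results. Section 4 treats power disutilities and the parameter values of YYT. Section 5 concludes. Two approximation lemmas are proved in **Appendices A** and **B**.

## 2. Mathematical model

### 2.1 System dynamics and control

Fix $\mu,\eta>0$ and $c_*\in(0,1]$, and put $\bar b=\mu/c_*$. An *environment* is a finite continuous-time Markov chain $\alpha$ whose regimes have discharges $Q_i>0$ and capacities $c_i\in[c_*,1]$. Between harvests, the population $X_t\in(0,1]$ obeys

$$\dot X_t=X_t(a_{\alpha_t}-b_{\alpha_t}X_t),\qquad a_i=\mu-\eta Q_i,\quad b_i=\mu/c_i .$$

Thus a regime may have any $a_i<\mu$ and $b_i\in[\mu,\bar b]$.

At an observation, the manager sees $(\alpha,X)$ and may multiply $X$ by a given $q\in(0,1)$. Put $\ell=\log(1/q)$. The manager then chooses the rate, $\underline\lambda$ or $\bar\lambda$, of the exponential time to the next observation. The intensity is *fixed* if $\underline\lambda=\bar\lambda>0$, and *adaptive* if $0<\underline\lambda<\bar\lambda$.

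### 2.2 Performance index

Costs are discounted at rate $\delta>0$. Damage accrues at rate $h(X_t)$, an observation costs $d>0$, and a harvest in regime $i$ costs $K_i>0$. Throughout, $h\in C[0,1]\cap C^2(0,1]$, $h(0)=0$, and

$$h'(x)>0,\qquad 0<m_-\le 1+\frac{xh''(x)}{h'(x)}\le m_+<\infty\qquad(0<x\le1)\tag{1}$$

for some constants $m_\pm$. Every power $x^m$ with $m>0$ qualifies. Define

$$g_1=(xh')',\qquad g_2=(x^2h')'.$$

By (1), both functions are positive, $xh'(x)\le h'(1)$, and $g_2$ is bounded.

***Remark 1***

YYT use a fixed cost $K$ at low flows and $PK$ at high flows, together with a population-dependent cost. We allow general $K_i$, but omit the population-dependent part except in Proposition 3.5.

### 2.3 Optimality equation

Let $\Phi(i,x)$ be the minimal expected cost just after an observation. With $\tau$ the next observation time and $\lambda$ its rate, dynamic programming gives (YYT, Proposition 2.3)

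$$\Phi(i,x)=\min_{\lambda}\mathbb E\Big[\int_0^\tau e^{-\delta t}h(X_t)\,dt+e^{-\delta\tau}\big(d+\min\{\Phi(\alpha_\tau,X_\tau),K_{\alpha_\tau}+\Phi(\alpha_\tau,qX_\tau)\}\big)\Big].$$

The right side is a contraction on bounded continuous functions, and its minimizers define an optimal policy. By the Markov property, the value is unchanged if each observation reveals the whole past of $\alpha$.

Define the *gain* and the *harvesting set* by

$$\Delta(i,x)=\Phi(i,x)-\Phi(i,qx),\qquad H_i=\{x\in(0,1]:\Delta(i,x)\ge K_i\}.$$

Harvesting is optimal exactly on $H_i$. This set is of *threshold type* if it equals $(0,1]\cap[\theta_i,\infty)$ for some $\theta_i\in[0,\infty]$.

We have $0\le\Phi-d\underline\lambda/\delta\le h(1)/\delta$. Hence harvesting is never optimal in a regime with $K_i>h(1)/\delta$. We call such a regime *closed*.

## 3. Mathematical analysis of the optimal policy

### 3.1 A criterion for threshold optimality

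For $x\in(0,1]$ and a nondecreasing $v:[0,\infty)\to[0,\infty)$, consider logistic growth with cumulative removal $v$:

$$\log X_t=\log x+\mu\int_0^t(1-X_s)\,ds-v(t).\tag{2}$$

The solution is $X_t=M_t/(x^{-1}+\mu\int_0^tM_s\,ds)$ with $M_t=e^{\mu t-v(t)}$, and it lies in $(0,1]$. Put

$$R(x,v)=\int_0^\infty e^{-\delta t-2\mu\int_0^tX_s\,ds}g_2(X_t)\,dt,\qquad W(x)=\sup_vR(x,v).$$

Our criterion is

$$\bar b\,W(x)\le g_1(x)\qquad\text{for all }x\in(0,1].\tag{C}$$

It depends only on $h,\delta,\mu$ and $c_*$.

Sufficiency needs no Markov structure. Take the following random data, none of which depends on the initial population or the policy:

- a nondecreasing washout process $L_t\ge0$ and a process $b_t\in[\mu,\bar b]$, both measurable;
- times $0\le\tau_1\le\tau_2\le\cdots\to\infty$ and costs $\kappa_k\ge0$ with $\mathbb E\sum_ke^{-\delta\tau_k}\kappa_k<\infty$;
- $\sigma$-fields $\mathcal G_1\subset\mathcal G_2\subset\cdots$, with $\mathcal G_1$ trivial.

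A policy is a sequence of $\mathcal G_k$-measurable decisions $z_k\in\{0,1\}$. With $N_t=\sum_kz_k1_{\{\tau_k\le t\}}$, the population is

$$X_t=\frac{M_t}{S_t},\qquad M_t=e^{\mu t-L_t-\ell N_t},\qquad S_t=\frac1x+\int_0^tb_sM_s\,ds.\tag{3}$$

Write $C(x,N)=\int_0^\infty e^{-\delta t}h(X_t)\,dt$. Let $U_z(x)$ be the infimum of $\mathbb E[C(x,N)+\sum_ke^{-\delta\tau_k}\kappa_kz_k]$ over policies with $z_1=z$.

***Proposition 3.1***

*Under (C), $U_0-U_1$ is nondecreasing on $(0,1]$.*

**(Proof of Proposition 3.1)**

Let $x<x'$, and let $N,N'$ be two count paths. We first prove the pathwise inequality

$$C(x',N\vee N')+C(x,N\wedge N')\le C(x',N)+C(x,N').\tag{4}$$

For $(s,r)\in[0,1]^2$, replace $1/x$ in (3) by $(1-s)/x+s/x'$, and replace $N$ by

$$N^{s,r}=N\wedge N'+s(N-N')^++r(N'-N)^+.$$

This is the convex combination of $N\wedge N'$, $N$, $N'$ and $N\vee N'$ with weights $(1-s)(1-r)$, $s(1-r)$, $(1-s)r$ and $sr$. It is therefore nondecreasing in time. The resulting $X$ solves an equation of the form (2), with

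$$v(t)=L_t+\ell N^{s,r}_t+\int_0^t(b_u-\mu)X_u\,du.$$

Each time shift of $X$ also has the form (2).

Put $\beta=\ell(N-N')^+$ and $\gamma=\ell(N'-N)^+$. Then $\partial_sM=-\beta M$, $\partial_rM=-\gamma M$, and

$$A_t:=-\partial_sS_t=\frac1x-\frac1{x'}+\int_0^tb\beta M\,du,\qquad B_t:=-\partial_rS_t=\int_0^tb\gamma M\,du.$$

The product $Z=AB$ is locally absolutely continuous and nondecreasing, with $Z_0=0$.

Since $\beta\gamma=0$, the quantities $\partial_sM\,\partial_rM$, $\partial_s\partial_rM$ and $\partial_s\partial_rS$ vanish. The function $f(M,S)=h(M/S)$ has $f_{MS}=-g_1(X)/S^2$ and $f_{SS}=g_2(X)/S^2$. Hence

$$\partial_s\partial_r\,h(X_t)=S_t^{-2}\Big[g_2(X_t)Z_t-\frac{g_1(X_t)}{b_t}\dot Z_t\Big].$$

On a finite interval $[0,T]$, $X$ is bounded away from zero uniformly in $(s,r)$. We may differentiate under the integral and apply Fubini's theorem:

$$\partial_s\partial_r\int_0^Te^{-\delta t}h(X_t)\,dt=\int_0^T\frac{e^{-\delta t}\dot Z_t}{S_t^2}\Big[\int_t^Te^{-\delta(u-t)}\frac{S_t^2}{S_u^2}g_2(X_u)\,du-\frac{g_1(X_t)}{b_t}\Big]dt.$$

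Here $S_t/S_u=\exp(-\int_t^ubX)\le\exp(-\mu\int_t^uX)$, so the inner integral is at most $W(X_t)$. By (C), the bracket is nonpositive. Integrating over $(s,r)$ and letting $T\to\infty$ proves (4).

Now take policies with $z_1=0$ and $z_1'=1$, and let $n_k,n_k'$ be their partial sums. The sequences $n_k\vee n_k'$ and $n_k\wedge n_k'$ are adapted and have increments in $\{0,1\}$. They define policies with first decisions $1$ and $0$. Their $k$th increments add to $z_k+z_k'$, so the total harvesting cost is unchanged. Taking expectations in (4), and then infima, gives

$$U_1(x')+U_0(x)\le U_0(x')+U_1(x).\qquad\square$$

***Proposition 3.2***

*Assume (C) and a fixed intensity. For every environment, every $q$ and all costs, $\Delta(i,\cdot)$ is nondecreasing and $H_i$ is of threshold type. Threshold policies are also optimal for the inflexible manager, who commits to each harvest one observation in advance. These conclusions persist for positive i.i.d. waiting times independent of $\alpha$.*

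**(Proof of Proposition 3.2)**

Observation costs contribute a constant. Apply Proposition 3.1 with $L_t=\eta\int_0^tQ_{\alpha_s}ds$, $b_t=b_{\alpha_t}$ and $\kappa_k=K_{\alpha_{\tau_k}}$.

For the flexible manager, take $\tau_1=0$ and let $\mathcal G_k$ record the flow and observation times up to $\tau_k$. Then $U_0-U_1=\Delta(i,\cdot)-K_i$.

For the inflexible manager, let $\tau_0=0$ be the present observation and let $\mathcal G_k$ record this history up to $\tau_{k-1}$. Then $U_0-U_1$ is the advantage of committing to the next harvest.

For i.i.d. waiting times, both problems remain discounted Markov decision processes at the observation times, so the same identifications hold. □

### 3.2 Sharpness of the criterion

We build counterexamples by mixing simple scenarios.

A *tail* is the expected damage $J(x)$ without harvesting, in some environment started from a specified regime. Write $G=xJ'$. Differentiating (3) under the integral, as (1) permits, shows that $J\in C^2(0,1]$ and

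$$G(x)=\mathbb E\int_0^\infty e^{-\delta t}\frac{X_th'(X_t)}{xS_t}\,dt,\qquad (xG)'(x)=\mathbb E\int_0^\infty e^{-\delta t}\frac{g_2(X_t)}{(xS_t)^2}\,dt.\tag{5}$$

In particular $0<G\le h'(1)/\delta$. Also $J(0+)=0$.

Let $J_a,G_a$ correspond to a single regime with coefficients $(a,\mu)$. Applying $x\partial_x$ to the fraction in the first integral of (5) gives

$$\frac{X_t\,[g_1(X_t)-(xS_t-1)h'(X_t)]}{(xS_t)^2}.$$

For $a<0$ we have $xS_t-1\le\mu/|a|$. Thus $G_a$ is strictly increasing when $a<-\mu/m_-$. Fix one such value $a_*$. Note also that $J_a\to0$ uniformly as $a\to-\infty$.

A *scenario* has four stages:

1. A flood multiplies the population by $\varepsilon\in(0,1]$.
2. The population follows $\dot Y=-\bar bY^2$ for an exponential time $T$ of mean $t\ge0$.
3. Any number of harvests may be made at once, at price $\kappa>0$ each.
4. A tail $J$ follows.

Its value is

$$F(x)=\mathbb E\Big[\int_0^Te^{-\delta s}h(Y_s)\,ds+e^{-\delta T}V_\kappa(Y_T)\Big],\qquad Y_0=\varepsilon x,$$

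where $V_\kappa(y)=\min_{l=0,1,\dots}\{l\kappa+J(q^ly)\}$.

For a finite set $\Gamma\subset(0,1]$, let $\mathcal K(\Gamma)\subset\mathbb R^\Gamma$ be the closed convex cone generated by the constants $\pm1$ and all scenario gains $F(x)-F(qx)$. The next lemma is proved in **Appendix A**.

***Lemma 1***

*Suppose that $f\in\mathcal K(\Gamma)$ has no zero entry and at least one negative entry. There are an environment, costs and a fixed intensity such that $\Delta(0,x)-K_0$ has the sign of $f(x)$ for every $x\in\Gamma$.*

For $y>\theta$, let $\pi_\theta(y)$ be the unique number of the form $q^ly$ in $(q\theta,\theta]$.

***Lemma 2***

*Let $J$ be a tail with $G$ nondecreasing on $(0,y_0]$, and let $0<\theta<y_0$. Put*

$$\varphi_\theta(y)=h(y)-h(qy)-\bar b(1-q)\,y\,G(\pi_\theta(y)).$$

*If $\varepsilon\in(0,1]$ and $\varepsilon\Gamma\subset(\theta,y_0)\setminus\theta q^{\mathbb Z}$, then $x\mapsto\varphi_\theta(\varepsilon x)$ belongs to $\mathcal K(\Gamma)$.*

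**(Proof of Lemma 2)**

Choose $\kappa=J(\theta)-J(q\theta)$. The difference $J(y)-J(qy)$ is nondecreasing on $(0,y_0]$, so it is optimal in $V_\kappa$ to harvest until the population is at most $\theta$. For $y\in\varepsilon\Gamma$, it follows that

$$V_\kappa(y)-V_\kappa(qy)=\kappa,\qquad yV_\kappa'(y)=qyV_\kappa'(qy)=G(\pi_\theta(y)).$$

Since $V_\kappa$ is bounded and Lipschitz in $\log y$, dominated convergence gives, for $y=\varepsilon x$ and $t\downarrow0$,

$$F(x)=V_\kappa(y)+t\,[h(y)-\delta V_\kappa(y)-\bar by^2V_\kappa'(y)]+o(t).$$

The same expansion holds at $qx$. Subtraction yields

$$F(x)-F(qx)=\kappa(1-\delta t)+t\varphi_\theta(\varepsilon x)+o(t).$$

Remove the constant, divide by $t$, and use closedness of the cone. □

***Proposition 3.3***

*Suppose that (C) fails. There is $q_0<1$ such that, for every $q\in(q_0,1)$ and $n\ge2$, some environment, costs and fixed intensity give a harvesting set with at least $n$ components.*

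**(Proof of Proposition 3.3)**

*Step 1: a tail violating (C).* Since $R(\cdot,v)$ is continuous, there are $x_0\in(0,1)$ and $v$ with $\bar bR(x_0,v)>g_1(x_0)$. By dominated convergence, $R$ is continuous under almost everywhere convergence of $v$. We may therefore assume that $v$ is continuous, starts at zero, and has finitely many linear pieces with positive slopes.

Replace the finite lengths of these pieces by independent Erlang variables with the same means and high order. The resulting removal process is $\eta\int_0^tQ_{\alpha_s}ds$ for a finite chain, which we equip with $b_i=\mu$. By (5), its tail satisfies

$$\bar b\,(xG)'(x_0)>g_1(x_0).\tag{6}$$

*Step 2: a decreasing element of the cone.* For all $q$ near $1$, we find a $C^1$ function $\psi$ with $\psi'(x_0)<0$ that belongs to $\mathcal K(\Gamma)$ whenever $\Gamma$ is close enough to $x_0$.

Suppose first that $G'$ is negative somewhere in $(0,1)$. Move $x_0$ there and take $\psi(x)=J(x)-J(qx)$. This is a scenario gain with prohibitive $\kappa$, and $x\psi'(x)=G(x)-G(qx)$.

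Otherwise, apply Lemma 2 with $\varepsilon=1$ and $\theta=\sqrt q\,x_0$. Near $x_0$ it gives

$$\psi(x)=h(x)-h(qx)-\bar b(1-q)xG(qx).$$

As $q\uparrow1$, the quotient $\psi'(x_0)/(1-q)$ tends to $g_1(x_0)-\bar b(xG)'(x_0)$, which is negative by (6).

*Step 3: upward steps.* Fix such a $q$. For $\xi$ near $x_0$, apply Lemma 2 to $J_{a_*}$ with $\theta=q\xi$. For $x\ne\xi$ near $x_0$,

$$\varphi_{q\xi}(x)=\chi(x)+j(x)1_{\{x>\xi\}},\qquad j(x)=\bar b(1-q)x\,[G_{a_*}(qx)-G_{a_*}(q^2x)]>0.$$

Both $\chi$ and $j$ are continuous and independent of $\xi$.

Put $s=-\psi'(x_0)$, $x_k=x_0+k\zeta$ for $0\le k\le2n-2$, and $\xi_l=x_0+(2l-\frac12)\zeta$. For small $\zeta>0$, the function

$$f=\psi+\frac{2s\zeta}{j(x_0)}\sum_{l=1}^{n-1}\varphi_{q\xi_l}$$

belongs to $\mathcal K(\{x_k\})$. As $\zeta\downarrow0$,

$$\frac{f(x_k)-f(x_0)}{s\zeta}\longrightarrow-k+2\lfloor k/2\rfloor .$$

Thus, for small $\zeta$, the function $f-f(x_0)+s\zeta/2$ is positive at even $k$ and negative at odd $k$. Lemma 1 completes the proof. □

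Propositions 3.2 and 3.3 show that (C) is necessary and sufficient for threshold optimality over all environments, costs, harvest fractions and fixed intensities.

For steep power disutilities, much more is true. We use an elementary interpolation fact.

***Lemma 3***

*Let $w$ and $u$ be strictly increasing on a finite set $\Gamma$, with $u$ a strictly concave function of $w$. For every $f:\Gamma\to\mathbb R$ and all large $C$,*

$$f(x)+Cu(x)=\mathrm{const}+\sum_{y\in\Gamma}\beta_y\min\{w(x),w(y)\}\qquad(x\in\Gamma)$$

*with all $\beta_y\ge0$.*

**(Proof of Lemma 3)**

For large $C$, the piecewise linear interpolant of $f+Cu$ against $w$ is increasing and concave. Extend it by a constant to the right. Let $\beta_y$ be the drop in slope at $w(y)$, with $\beta_y=0$ at the first point. □

***Proposition 3.4***

*Let $h=x^m$ with $m>1+\delta/\mu$, and fix any $q\in(0,1)$. For every finite $\Gamma\subset(0,1]$ and every $\sigma:\Gamma\to\{-1,1\}$, some environment, costs and fixed intensity satisfy*

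$$\sigma(x)\,[\Delta(0,x)-K_0]>0\qquad(x\in\Gamma).\tag{7}$$

**(Proof of Proposition 3.4)**

By adding a point, we may assume that $\sigma$ takes the value $-1$. By Lemma 1, it suffices to show that $\mathcal K(\Gamma)=\mathbb R^\Gamma$.

First use the tail $J_{a_*}$ with no waiting. The gain is $\min\{J_{a_*}(\varepsilon x)-J_{a_*}(q\varepsilon x),\kappa\}$. As $y\downarrow0$, we have $J_{a_*}(y)\sim y^m/(\delta+m|a_*|)$. Take $\kappa$ proportional to $\varepsilon^m$, rescale, and let $\varepsilon\downarrow0$. This gives

$$\min\{x^m,\omega\}\in\mathcal K(\Gamma)\qquad\text{for every }\omega>0.\tag{8}$$

Next choose $a\in(0,\mu)$ with $r:=\delta/a<m-1$. For $y<c:=a/\mu$, a change of variables gives

$$J_a(y)=\frac1\mu\Big(\frac y{c-y}\Big)^r\int_y^cs^{m-r-1}(c-s)^{r-1}ds\sim C_0y^r\qquad(y\downarrow0),$$

with $C_0>0$. The equation $\delta J_a=y^m+(a-\mu y)G_a$ and its derivative yield $G_a\sim rC_0y^r$ and $yG_a'\sim r^2C_0y^r$. Hence $G_a$ increases near zero.

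Take $\theta<\min\Gamma$ with $\Gamma\cap\theta q^{\mathbb Z}=\emptyset$, and apply Lemma 2 with threshold $\varepsilon\theta$. Because $m>1+r$,

$$\varepsilon^{-1-r}\varphi_{\varepsilon\theta}(\varepsilon x)\longrightarrow-\bar b(1-q)rC_0\,x\,\pi_\theta(x)^r .$$

So $-x(\pi_\theta(x)/\theta)^r$ belongs to the cone. For any $\theta_0<\min\Gamma$,

$$\int_{q\theta_0}^{\theta_0}\Big(\frac{\pi_\theta(x)}\theta\Big)^r\frac{d\theta}\theta=\frac{1-q^r}r,$$

which does not depend on $x$. A closed convex cone is stable under such integration, so $-x\in\mathcal K(\Gamma)$.

Finally, let $f$ be arbitrary. Lemma 3 with $w=x^m$ and $u=x$, together with (8), gives $f+Cx\in\mathcal K(\Gamma)$. Adding $-Cx$ proves the claim. □

### 3.3 Adaptive observation

When the manager selects the intensity, two policies no longer share their observation times. The maximum–minimum argument then breaks down, and so does its conclusion.

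***Proposition 3.5***

*Fix any $h$ as in Section 2.2, any $\delta,\mu>0$ and any $q\in(0,1)$. For every finite $\Gamma\subset(0,1]$ and $\sigma:\Gamma\to\{-1,1\}$, there is an instance with adaptive intensity satisfying (7). It has at most $2|\Gamma|+4$ regimes, all with capacity $1$. Harvesting costs $K$ in the two regimes of lowest discharge and $PK$, with $P>1$, in the others. The prescribed decisions remain strictly optimal after adding a sufficiently small cost proportional to the harvested biomass.*

The proof uses the following lemma, established in **Appendix B**. In it, $\omega_j$ is the expected cost of watching closely enough to catch a brief period of low flow.

***Lemma 4***

*Let $J=J_{a_*}$, $a<a_*$, $K>0$ and $\omega_1,\dots,\omega_k>0$. Let $(p_0,\dots,p_k)$ be a probability vector. There are adaptive instances with $k+4$ regimes, capacity $1$, the two-level costs above and $K_0=K$, such that*

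$$\Phi_n(0,x)\longrightarrow p_0J_a(x)+\sum_{j=1}^kp_j\min\{J(x),\ \omega_j+V_K(x)\}\qquad(0<x\le1).\tag{9}$$

**(Proof of Proposition 3.5)**

Define $f$ on $\Gamma'=\Gamma\cup q\Gamma$ in increasing order of the points. Put $f(x)=0$ for $x\notin\Gamma$, and $f(x)=f(qx)+\sigma(x)$ for $x\in\Gamma$.

Since $G_{a_*}$ is strictly increasing, $\log x$ is a strictly concave function of $J=J_{a_*}$. Lemma 3 gives $C>0$, $\beta_j\ge0$ and $\omega_j>0$, with at most $2|\Gamma|$ terms, such that

$$f(x)+C\log x=\mathrm{const}+\sum_j\beta_j\min\{J(x),\omega_j\}\qquad(x\in\Gamma').$$

Consequently, for $x\in\Gamma$,

$$\sum_j\beta_j\big[\min\{J(x),\omega_j\}-\min\{J(qx),\omega_j\}\big]=C\ell+\sigma(x).$$

Set $p_j=K\beta_j/(C\ell)$ and $p_0=1-\sum_{j\ge1}p_j$, which is positive for small $K$. As $K\downarrow0$, we have $V_K\to0$ uniformly, because $V_K\le lK+J(q^l)$ for every $l$. The gain of the limit in (9) is therefore

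$$K\Big[1+\frac{\sigma(x)}{C\ell}+o(1)\Big]+p_0[J_a(x)-J_a(qx)],$$

where the $o(1)$ does not depend on $a$. Choose $K$ small, then $a$ sufficiently negative, and then $n$ large. This gives (7).

For this fixed instance, a proportional cost with coefficient $K_1$ changes the cost of every policy by $O(K_1)$, uniformly. Strict preferences therefore persist for small $K_1$. □

The obstruction disappears if monitoring can respond to the flow immediately.

***Proposition 3.6***

*Assume (C). Suppose that the manager sees $\alpha$ continuously and may use any predictable intensity in $\{\underline\lambda,\bar\lambda\}$. There are thresholds $\theta_i\le\theta_i'$ for which the following policy is optimal. In regime $i$, harvest at an observation when $X\ge\theta_i$, and use $\bar\lambda$ while $X\ge\theta_i'$.*

**(Proof of Proposition 3.6)**

Generate observations from two independent Poisson streams of rates $\underline\lambda$ and $\bar\lambda-\underline\lambda$. The second stream is used only while the intensity is $\bar\lambda$.

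Consider an auxiliary problem in which all points of both streams are free opportunities. A harvest costs $K_i$ on the first stream and $K_i+d$ on the second. Every original policy costs at least its auxiliary cost plus $d\underline\lambda/\delta$.

The auxiliary gain $\tilde\Delta(i,\cdot)$ is continuous, and it is nondecreasing by Proposition 3.1. An optimal auxiliary policy harvests on the first stream when $\tilde\Delta\ge K_i$, and on the second when $\tilde\Delta\ge K_i+d$. Use $\bar\lambda$ exactly when $(\alpha_{t-},X_{t-})$ lies in the latter set. This reproduces the auxiliary policy and attains the lower bound. □

***Remark 2***

The examples use absorbing regimes and widely separated rates. Their conclusions are finitely many strict inequalities, and the fixed point $\Phi$ depends continuously on the switching rates and discharges. A small perturbation therefore makes the chain irreducible and the discharges distinct.

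## 4. Application to power disutilities

### 4.1 Closed form of the criterion

***Proposition 4.1***

*Let $h=x^m$ and $\rho=\delta/\mu$.*

*(a) If $m\ge1/c_*$, then (C) holds if and only if $\rho\ge m-1$.*

*(b) If $m\le1$, then (C) holds if and only if $\rho\ge\max_{0\le y\le1}\{(m+1)y^m/(mc_*)-2y\}$.*

*In particular, for $c_*=1$, (C) is equivalent to $\rho\ge\rho^*(m)$, where*

$$\rho^*(m)=\begin{cases}\dfrac{2(1-m)}m\Big(\dfrac{1+m}2\Big)^{1/(1-m)},&0<m<1,\\[2ex] m-1,&m\ge1.\end{cases}$$

**(Proof of Proposition 4.1)**

Here $g_1=m^2x^{m-1}$ and $g_2=m(m+1)x^m$. Write $E_t=\exp(-\delta t-2\mu\int_0^tX)$.

(a) If $\rho\ge m-1$, equation (2) gives

$$X_t^{m-1}E_t\le x^{m-1}\exp\Big(-(m+1)\mu\int_0^tX_s\,ds\Big).$$

Multiplying by $m(m+1)X_t$ and integrating yields $W(x)\le mx^{m-1}/\mu$. Since $mc_*\ge1$, (C) follows.

If $\rho<m-1$, take $v=0$. On the time interval where $1\le xe^{\mu t}\le e$, we have $X_t\ge1/2$ and $E_t\ge x^\rho e^{-\rho}(1+e)^{-2}$. This interval has length $1/\mu$, so $W(x)$ is at least a positive multiple of $x^\rho$. But $g_1=o(x^\rho)$ at zero, so (C) fails.

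(b) The weight $(\delta+2\mu X_t)E_t$ integrates to $1$. Therefore

$$W(x)\le\max_{0<y\le1}\frac{g_2(y)}{\delta+2\mu y}.$$

Equality holds at $x=1$, because $v(t)=\log(1/y)+\mu(1-y)t$ gives $X\equiv y$. Also $g_1$ is smallest at $x=1$. Thus (C) is equivalent to $\bar bg_2(y)\le m^2(\delta+2\mu y)$ for all $y$, which is the stated inequality. For $c_*=1$ and $m<1$, the maximum in (b) is attained at $y=((1+m)/2)^{1/(1-m)}$. □

With constant capacity, the linear disutility is thus the only power that guarantees thresholds at every discount rate.

### 4.2 Demonstrative application

The default values in YYT are $\mu=0.5$ and $\delta=0.2$ per day, $q=1/2$ and $m=2$. They also consider $m=1/2$ and $m=1$. For constant capacity, Proposition 4.1 gives the following.

| Exponent $m$ | Condition (C) | Satisfied at $\delta/\mu=0.4$? |
|---|---|---|
| $1/2$ | $\delta\ge9\mu/8$ | No |
| $1$ | always holds | Yes |
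| $2$ | $\delta\ge\mu$ | No |

At this ratio, (C) holds exactly for $m_0\le m\le1.4$, where $m_0\approx0.75$. For $m=2$, the condition remains $\delta\ge\mu$ with capacities anywhere in $[0.8,1]$, a range containing those of YYT.

Their default values therefore fall under Proposition 3.4. This does not contradict their computations. It shows that these growth, damage and discount parameters alone impose no restriction on the pattern of optimal decisions at finitely many population levels.

## 5. Conclusions

With fixed harvesting costs and exogenous observations, (C) determines exactly when threshold harvesting is guaranteed over all flows, costs and harvest fractions. When it fails, no bound on the number of harvesting intervals is possible. If the intensity is selected at each visit and held until the next, no disutility in our class and no discount rate restores the guarantee.

The necessity proof uses regime-dependent costs, so a weaker condition may suffice when all harvests cost the same. We have not obtained a sufficient condition that includes proportional harvesting costs. The examples are existence results and do not measure the loss from using a threshold rule in a calibrated river.

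## Appendix A: Realization of scenarios

**(Proof of Lemma 1)**

By the definition of the cone, $f$ has the same signs as a positive multiple of

$$D(x)-K_0,\qquad D(x)=\sum_jp_j[F_j(x)-F_j(qx)],$$

for finitely many scenarios, probabilities $p_j$ and a real constant $K_0$. Since $D\ge0$ and $f$ has a negative entry, $K_0>0$.

Let the intensity be $n^2$, and omit the constant observation cost. Regime $0$ has cost $K_0$. It is left at rate $n^3$, for branch $j$ with probability $p_j$. The branch for a scenario $(\varepsilon,t,\kappa,J)$ passes through:

1. $n$ closed regimes in series, each with $a=n\log\varepsilon$ and exit rate $n^2$;
2. a closed regime with $(a,b)=(0,\bar b)$ and exit rate $1/t$, omitted if $t=0$;
3. a *window* regime with harvesting cost $\kappa$ and exit rate $n$;
4. the environment defining $J$, with all regimes closed.

Unspecified coefficients are $a=0$ and $b=\mu$.

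An observation occurs in regime $0$ with probability at most $1/n$. The time spent there and in stage 1 tends to zero in probability. By the law of large numbers, the uncontrolled population is multiplied during that time by a factor tending to $\varepsilon$.

The window length $T_w$ tends to zero, while its number of observations tends to infinity, both in probability. If $l$ harvests occur in the window, $\log X$ changes by $-l\ell+O(T_w)$, uniformly in $l$.

An optimal policy never harvests in closed regimes. Let $y$ be the population on entering the window. Since $J$ is Lipschitz in $\log x$, the harvesting cost plus the conditional expected tail cost is at least

$$e^{-\delta T_w}[l\kappa+J(q^ly)]-O(T_w)\ge V_\kappa(y)-O(T_w).$$

Bounded convergence gives $\liminf_n\Phi_n(0,x)\ge\sum_jp_jF_j(x)$.

Conversely, at the first observation in the window, choose a minimizer $l$ in $V_\kappa$ for the observed population. Harvest at successive observations until $l$ harvests are made or the window ends. As $l\le h(1)/(\delta\kappa)$, this succeeds with probability tending to one and gives the matching upper bound.

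Hence $\Delta_n(0,x)\to D(x)$, and a large $n$ gives the required signs. □

## Appendix B: Realization of costly monitoring

**(Proof of Lemma 4)**

Take $\underline\lambda=n^2$, $\bar\lambda=n^4$ and $d=n^{-3}$. Regime $0$ is left at rate $n^5$. With probability $p_0$, it leads to an absorbing regime with coefficients $(a,\mu)$. With probability $p_j$, it leads to *alert regime* $j$, which is left at rate $n/\omega_j$ for a common window regime. The window is left at rate $n^3$ for an absorbing regime with coefficients $(a_*,\mu)$.

All capacities are $1$, and all discharges are distinct and independent of $n$. Regime $0$ and the window have the two lowest discharges and cost $K$. The other regimes have cost $PK>\max\{K,h(1)/\delta\}$, so they are closed.

The time to absorption tends to zero in probability. Thus damage, growth and discounting before absorption are negligible. An observation occurs in regime $0$ with probability at most $1/n$. Slow observations cost at most $d\underline\lambda/\delta\to0$. The branch of probability $p_0$ therefore contributes $p_0J_a(x)$ in the limit.

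*Upper bound.* Start at the slow rate. In branch $j$, never harvesting costs $J(x)+o(1)$.

Alternatively, switch to the fast rate on seeing alert $j$, and switch back on seeing absorption. The alert is seen with probability tending to one. The expected cost of fast observations is at most

$$d\bar\lambda(\omega_j/n+n^{-3})+d=\omega_j+o(1).$$

The number of observations in the window tends to infinity in probability. Hence the number of harvests attaining $V_K(x)$ can be made with probability tending to one. Choosing the better alternative in each branch gives the upper bound in (9).

*Lower bound.* Take an optimal policy and condition on branch $j$. Let $T$ be the end of the alert, and let $\mathcal E$ be the event that the fast rate is in force at $T$. The alert ends at rate $n/\omega_j$ whatever the policy, and $d\bar\lambda=n$. By the compensation formula, the expected cost of fast observations during the alert is

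$$n\,\mathbb E\int_0^\infty e^{-\delta t}1_{\{\text{alert and fast at }t\}}\,dt=\omega_j\,\mathbb E[e^{-\delta T}1_{\mathcal E}]=\omega_j\mathbb P(\mathcal E)+o(1).$$

Outside $\mathcal E$, the window contains an observation with conditional probability at most $1/n$. Harvesting and damage therefore cost at least

$$\mathbb P(\mathcal E)V_K(x)+(1-\mathbb P(\mathcal E))J(x)-o(1)$$

in expectation. Adding the observation cost gives at least $\min\{J(x),\omega_j+V_K(x)\}-o(1)$. Averaging over the branches proves (9). □
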